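\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\bu}{{\bf u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Monotone linkages]{Monotone linkages: convergence and periodicity of iterated copula transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine what happens to a copula when a shock model is applied to it repeatedly. For the bivariate maxmin and reflected maxmin transformations the iterates are known to converge, by an explicit computation. We allow any dimension $d$, any systemic shock independent of the idiosyncratic ones, and any linking functions that are nondecreasing in the idiosyncratic shock. (1) We prove that the iterates always converge. The limit agrees with the starting copula on a closed grid, and the mass between the grid lines is spread in a way that depends only on the model. (2) We show that the uniform distance between the iterates of orders $n-1$ and $n$ is at most $7(\log(d+1))^{1/4}\sqrt{d/n}$, whatever the model. For $n\geqslant d$ this is optimal up to a constant and the logarithmic factor. (3) In the bivariate case we dispense with the shock model: if $T$ is any affine, concordance preserving transformation of copulas whose iterates are equicontinuous, then $T^{12n}$ converges. The number $12$ is the smallest possible, and none of the three assumptions can be omitted.
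\end{abstract}

\keywords{Copula; shock models; maxmin copulas; iteration; concordance order; martingale; asymptotic periodicity}
\subjclass[2020]{Primary: 62H05; Secondary: 60E15, 60J05, 47H09}

\maketitle

\section{Introduction}

A copula separates the dependence in a random vector from its margins, so a mechanism that changes dependence can be studied as a transformation of the set of copulas. We refer to \cite{Nels,DuSe} for the general theory. Shock models are among the oldest mechanisms of this kind. They go back to Marshall and Olkin \cite{MaOl}, were expressed through copulas by Marshall \cite{Mars}, and were treated as transformations of copulas by Durante, Girard, and Mazo \cite{DuGiMa}. Asymmetric linking functions lead to the \emph{maxmin} (MM) copulas of \cite{OmRu,DuOmOrRu} and to the \emph{reflected maxmin} (RMM) copulas of \cite{KoOm}.

Consider idiosyncratic shocks $X_1,\ldots,X_d$ with copula $C$, an independent systemic shock $Z$, and the vector
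\[
(Y_1,\ldots,Y_d)=(\Psi_1(X_1,Z),\ldots,\Psi_d(X_d,Z)).
\]
Denote its copula by $TC$. If the systemic shock recurs, and acts each time in the same way on the quantile scale of the components, then the dependence after $n$ rounds is $T^nC$. Does it settle down, and what remains of $C$?

For $d=2$, $\Psi_1=\max$ and $\Psi_2=\min$, this question was raised in \cite{DuOmOrRu} and answered by Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc, and Omladi\v{c} \cite{KBKMO}. They found a closed formula for the iterates of the RMM transformation and computed the limit as an infinite product. They noted that the map is non-expansive, but that the contraction principle does not account for its convergence. They also suggested that the resemblance to the stability results of \cite{DuGiMa} has a deeper cause. Their computation depends on special properties of $\max$ and $\min$. Our aim is to find the general principle behind it, and to see how far that principle extends.

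Our first main result, Theorem \ref{thm:limit}, says that the iterates converge in every dimension as soon as each $\Psi_i$ is nondecreasing in its first variable. The theorem also identifies the limit. Each component has a closed set of quantile levels that the shock never crosses. The starting copula is remembered exactly on the product of these sets, and nothing else about it is remembered. This yields a necessary and sufficient condition for the limit to be independent of $C$.

The second result, Theorem \ref{thm:speed} with Corollary \ref{cor:speed}, is quantitative. The distance to the limit admits no bound valid for all models, because shocks may be rare. The distance between consecutive iterates does: it is at most $7(\log(d+1))^{1/4}\sqrt{d/n}$ at step $n$. Proposition \ref{prop:lower} shows that the order $\min\{1,\sqrt{d/n}\}$ is attained.

The third result, Theorem \ref{thm:twelve}, asks how much of the convergence survives without a shock model. The bivariate MM and RMM transformations are affine, preserve the concordance order, and are non-expansive. We prove that every transformation of bivariate copulas with these three properties is asymptotically periodic, with period dividing $12$. Non-expansiveness may be weakened to equicontinuity of the iterates. The reason is geometric. The two diagonals cut the unit square into four triangles, and in the limit $T$ permutes a family of measures in such a way that no two members of a cycle meet the same triangle. Periods $3$ and $4$ both occur.

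Let us place these results among earlier ones. The transformations in the first two results coincide with those behind the composite and compound copulas of \cite{Xie,HoPa}, and we know of no general study of their iterates. Convergent special cases, besides \cite{KBKMO}, include the self-similar constructions of \cite{FrNeRo}. The case in which a single component is hit corresponds to Markov products with a stochastically increasing copula, studied in \cite{SiSt}. Results on monotone Markov chains such as \cite{DuFr,KaSt} give conditions for convergence to a unique stationary law, while we impose no condition and usually have many. Periods of sup-norm non-expansive maps on subsets of $\mathbb{R}^N$ are bounded in terms of $N$ \cite{LeSc}, but the set of copulas is infinite dimensional.

We use several known ideas. The short proof of the first result combines Siegmund duality \cite{Sieg} with a martingale of the kind introduced by Furstenberg \cite{Furs}. The second adapts an argument of Kane \cite{Kane} on Boolean functions. The third starts from the limit group of de Leeuw and Glicksberg \cite{dLGl} and from Blackwell's description of idempotent Markov kernels \cite{Blac}.

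In Section \ref{sec:shock} we define shock transformations and their dual martingales. In Section \ref{sec:iteration} we compute the limit of the iteration, and in Section \ref{sec:speed} we bound the distance between iterates. Section \ref{sec:general} treats general transformations of bivariate copulas.

\section{Shock transformations with monotone linkages}\label{sec:shock}

Let $d\geqslant2$, and let $\cC_d$ be the set of $d$-copulas with the uniform norm $\|\cdot\|$. This set is compact, and each of its members satisfies
\begin{equation}\label{lip}
|C(\bu)-C({\bf v})|\leqslant\sum_{i=1}^d|u_i-v_i|.
\end{equation}
As usual, $\Pi$ is the product copula, and $M$ and $W$ are the upper and lower Fr\'echet--Hoeffding bounds.

Let $X_1,\ldots,X_d$ have continuous distribution functions $F_i$ and copula $C$. Let $Z$ be independent of them, with values in any measurable space. Assume that each $\Psi_i(x,z)$ is measurable and nondecreasing in $x$, and that $Y_i=\Psi_i(X_i,Z)$ has a continuous distribution function $G_i$. Put $\Gamma_i(u)=\PP(G_i(Y_i)\leqslant u\mid Z)$. Given $Z$, the event $\{G_i(Y_i)\leqslant u\}$ says that $F_i(X_i)$ lies in an initial segment of $[0,1]$ of length $\Gamma_i(u)$. So the copula of $(Y_1,\ldots,Y_d)$ is
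\begin{equation}\label{T}
TC(\bu)=\E\,C(\Gamma_1(u_1),\ldots,\Gamma_d(u_d)).
\end{equation}
The law of $\Gamma=(\Gamma_1,\ldots,\Gamma_d)$ does not depend on $C$, and
\begin{description}
\item[(S1)] each $\Gamma_i$ is a random nondecreasing, right-continuous function on $[0,1]$ with $\Gamma_i(0)=0$ and $\Gamma_i(1)=1$;
\item[(S2)] $\E\,\Gamma_i(u)=u$ for all $u\in[0,1]$.
\end{description}
We call every map \eqref{T} with properties \textbf{(S1)} and \textbf{(S2)} a \emph{shock transformation}, and $\Gamma$ its \emph{generator}.

Every such map comes from a shock model. Indeed, the function $\Phi_i(x)=\min\{u:\Gamma_i(u)\geqslant x\}$ is nondecreasing and satisfies
\begin{equation}\label{galois}
\Phi_i(x)\leqslant u\iff x\leqslant\Gamma_i(u).
\end{equation}
So, if $U\sim C$ is independent of $\Gamma$, then $(\Phi_1(U_1),\ldots,\Phi_d(U_d))$ has distribution function $TC$. This is a copula by \textbf{(S2)}. It is clear from \eqref{T} that $T$ is affine, preserves the pointwise order, and is non-expansive.

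\begin{example}\label{ex:models}
{\rm\textbf{(a)}} Let $\phi,\psi$ be generators of an MM copula, and put $\phi^*(u)=u/\phi(u)$ and $\psi_*(v)=(v-\psi(v))/(1-\psi(v))$. For $Z$ uniform on $(0,1)$, the functions
\begin{align*}
\Gamma_1(u)&=\phi(u)\one\{Z\leqslant\phi^*(u)\},\\
\Gamma_2(v)&=\psi(v)+(1-\psi(v))\one\{Z\leqslant\psi_*(v)\}
\end{align*}
generate the MM transformation of \cite{DuOmOrRu}.

{\rm\textbf{(b)}} Let $Z$ have a $d$-copula $D$ as its distribution function. Let $\phi_i$ and $u/\phi_i(u)$ be nondecreasing, with $\phi_i(1)=1$. Then $\Gamma_i(u)=\phi_i(u)\one\{Z_i\leqslant u/\phi_i(u)\}$ generates
\[
TC(\bu)=C(\phi_1(u_1),\ldots,\phi_d(u_d))\,D\Bigl(\frac{u_1}{\phi_1(u_1)},\ldots,\frac{u_d}{\phi_d(u_d)}\Bigr),
\]
a construction of Liebscher \cite{Lieb}. The choice $D=M$ is the model with symmetric linking functions of \cite{DuGiMa}. The choice $d=2$, $D=W$, $\phi_1(u)=u+f(u)$ and $\phi_2(v)=v+g(v)$ is the RMM transformation of \cite{KBKMO}.
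\end{example}

Let $T_1,T_2,\ldots$ be shock transformations with independent generators $\Gamma^{(1)},\Gamma^{(2)},\ldots$ We define
\[
S^i_0(u)=u,\qquad S^i_n(u)=\Gamma^{(n)}_i(S^i_{n-1}(u)).
\]
Thus we move the thresholds backward through the shocks, in place of moving the components forward.

\begin{lemma}\label{lem:dual}
{\rm\textbf{(a)}} $T_1\cdots T_nC(\bu)=\E\,C(S^1_n(u_1),\ldots,S^d_n(u_d))$. In particular, a product of shock transformations is a shock transformation.

{\rm\textbf{(b)}} For each $i$ and $u$, the sequence $S^i_n(u)$ is a martingale with values in $[0,1]$. It is nondecreasing in $u$, and $\E|S^i_n(u)-S^i_n(v)|=|u-v|$.
\end{lemma}

\begin{proof}
The generator $\Gamma^{(n)}$ is independent of the earlier ones. Conditioning on them, we get \textbf{(a)} from \eqref{T} by induction, and the martingale property from \textbf{(S2)}. Monotonicity follows from \textbf{(S1)}. It implies that $S^i_n(u)-S^i_n(v)$ has the sign of $u-v$, which gives the last identity.
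\end{proof}

\section{Iterating shock transformations}\label{sec:iteration}

In this section all the $\Gamma^{(n)}$ are copies of the generator $\Gamma$ of one transformation $T$. We put
\[
K_i=\{u\in[0,1]:\Gamma_i(u)=u\text{ almost surely}\}.
\]
These are the levels that the shock never carries the $i$-th component across. The function $\sigma_i(u)=\E|\Gamma_i(u)-u|$ is $2$-Lipschitz by Lemma \ref{lem:dual}\textbf{(b)}. So its zero set $K_i$ is closed, and it contains $0$ and $1$. We call the connected components of $[0,1]\setminus K_i$ the \emph{gaps} of $K_i$.

Put $S^i_\infty(u)=\limsup_nS^i_n(u)$, a nondecreasing function of $u$. By the martingale convergence theorem, for each $u$ this is a limit almost surely and in $L^1$.

\begin{lemma}\label{lem:gap}
{\rm\textbf{(a)}} If $u\in K_i$, then $S^i_\infty(u)=u$ almost surely.

{\rm\textbf{(b)}} For each gap $J=(a,b)$ of $K_i$ there is a random variable $\tau_{i,J}$, uniform on $J$, such that for each $u\in J$ almost surely
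\[
S^i_\infty(u)=\begin{cases}b,&\text{if }\tau_{i,J}\leqslant u,\\ a,&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
Claim \textbf{(a)} is clear. For \textbf{(b)} we drop the index $i$. Since $\sigma$ is continuous,
\[
\E\,\sigma(S_\infty(u))=\lim_n\E\,\sigma(S_n(u))=\lim_n\E|S_{n+1}(u)-S_n(u)|=0,
\]
so $S_\infty(u)\in K$ almost surely. By monotonicity and \textbf{(a)} it also lies in $[a,b]$. Hence it equals $a$ or $b$. Its mean is $u$, so it equals $b$ with probability $(u-a)/(b-a)$.

Let $\tau$ be the infimum of the rational $u\in J$ with $S_\infty(u)=b$, and let $\tau=b$ if there is none. For each $u\in J$ monotonicity gives, up to null sets,
\[
\{\tau<u\}\subseteq\{S_\infty(u)=b\}\subseteq\{\tau\leqslant u\}.
\]
Thus $\tau$ is uniform on $J$, and the three events agree almost surely.
\end{proof}

The joint law of the variables $\tau_{i,J}$ depends only on the generator. We can now describe the limit.

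\begin{theorem}\label{thm:limit}
Let $T$ be a shock transformation of $\cC_d$. Then $T^nC$ converges to a copula $T^\infty C$, uniformly on $[0,1]^d$ and uniformly in $C\in\cC_d$. If $U\sim C$ is independent of the family $(\tau_{i,J})$, then $T^\infty C$ is the distribution function of the vector $V$ given by
\[
V_i=\begin{cases}U_i,&\text{if }U_i\in K_i,\\ \tau_{i,J},&\text{if $U_i$ lies in the gap $J$ of $K_i$.}\end{cases}
\]
\end{theorem}

\begin{proof}
Define
\begin{equation}\label{Tinf}
T^\infty C(\bu)=\E\,C(S^1_\infty(u_1),\ldots,S^d_\infty(u_d))
\end{equation}
and $e^i_n(u)=\E|S^i_n(u)-S^i_\infty(u)|$. By \eqref{lip} and Lemma \ref{lem:dual}\textbf{(a)},
\[
|T^nC(\bu)-T^\infty C(\bu)|\leqslant\sum_{i=1}^de^i_n(u_i).
\]
The functions $e^i_n$ tend to zero pointwise, and they are $2$-Lipschitz by Lemma \ref{lem:dual}\textbf{(b)}. So they tend to zero uniformly, and the convergence follows.

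Now take $U$ independent of all the generators. If $u\in K_i$, then almost surely $V_i\leqslant u$ if and only if $U_i\leqslant u$. If $u$ lies in a gap $J=(a,b)$, then almost surely $V_i\leqslant u$ if and only if either $U_i\leqslant a$, or $U_i\in J$ and $\tau_{i,J}\leqslant u$. In both cases Lemma \ref{lem:gap} shows that $\{V_i\leqslant u\}=\{U_i\leqslant S^i_\infty(u)\}$ almost surely. So $V$ has distribution function \eqref{Tinf}.
\end{proof}

In particular, a cell $J_1\times\cdots\times J_d$ made of gaps keeps its $C$-volume, and this mass is spread according to the law of $(\tau_{1,J_1},\ldots,\tau_{d,J_d})$.

\begin{corollary}\label{cor:memory}
{\rm\textbf{(a)}} Two copulas have the same limit if and only if they agree on the grid $K_1\times\cdots\times K_d$.

{\rm\textbf{(b)}} The map $T$ has a unique fixed point, which then attracts every copula, if and only if at most one of the sets $K_i$ differs from $\{0,1\}$.

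{\rm\textbf{(c)}} Suppose that $Z$ is real and that every $\Gamma_i(u)$ is a nonincreasing function of $Z$, as happens when all the $\Psi_i$ are nondecreasing in $z$. If $C$ is associated, then so is $T^\infty C$. Under the condition in {\rm\textbf{(b)}}, the limit is associated for every $C$.
\end{corollary}

\begin{proof}
By \eqref{Tinf} and Lemma \ref{lem:gap}, the limit depends only on the values of $C$ on the grid, and it equals $C$ there. This gives \textbf{(a)}.

The fixed points of $T$ are exactly the limit copulas. If at most one $K_i$ differs from $\{0,1\}$, then all copulas agree on the grid. Otherwise $\Pi$ and $M$ do not. This gives \textbf{(b)}.

In \textbf{(c)}, the value $\Phi_i(x)$ is nondecreasing in both $x$ and $Z$. So $T^nC$ is the law of a nondecreasing function of $U\sim C$ and $n$ independent copies of $Z$. Association is preserved under adjoining independent variables, under nondecreasing maps, and under weak limits \cite{EsPrWa}. For the last claim, start from $C=\Pi$.
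\end{proof}

\textbf{Remark.} In Example \ref{ex:models}\textbf{(b)} we have $K_i=\{0\}\cup[\alpha_i,1]$, where $[\alpha_i,1]$ is the largest interval of this form on which $\phi_i$ is the identity. For $d=2$ this produces the four corners in the limit theorem of \cite{KBKMO}. The sets $K_i$ do not depend on $D$, which affects only the joint law of the variables $\tau_{i,J}$. This explains why the symmetric and the asymmetric models behave alike.

\section{How far one shock can move the iterates}\label{sec:speed}

If $T$ is a shock transformation, then so is $(1-\eps)\,\mathrm{id}+\eps T$. It has the same limits, and approaches them arbitrarily slowly as $\eps\to0$. So a bound valid for all models can only concern the distance between iterates. We will prove one for shocks that need not be identically distributed.

Fix shock transformations $T_1,\ldots,T_n$, a copula $C$, and a point $\bu$. Put $C_0=T_1\cdots T_nC$, and let $C_k$ be given by the same product with the factor $T_k$ omitted. We estimate the average of $|C_0(\bu)-C_k(\bu)|$ over $k$. Treating the components separately by \eqref{lip} gives the bound $d/(2\sqrt n)$. The work lies in replacing $d$ by essentially $\sqrt d$. We write $\ell=\log(d+1)$.

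Let $U\sim C$, the generators $\Gamma^{(k)}$, and uniform variables $\eta_1,\ldots,\eta_n$ on $(0,1)$ be independent. Let $\Phi^{(k)}_i$ be the inverse of $\Gamma^{(k)}_i$ as in \eqref{galois}, and put
\[
S^i_k=S^i_k(u_i),\qquad X^i_k=\Phi^{(k+1)}_i\circ\cdots\circ\Phi^{(n)}_i(U_i),
\]
so that $X^i_n=U_i$. Each $X^i_k$ is uniform and is independent of $\Gamma^{(1)},\ldots,\Gamma^{(k)}$. By \eqref{galois}, the event
\[
A_i=\{X^i_k>S^i_k\}
\]
does not depend on $k$. With $A=\bigcup_iA_i$ and $A^k=\bigcup_i\{X^i_k>S^i_{k-1}\}$, Lemma \ref{lem:dual} gives
\begin{equation}\label{events}
C_0(\bu)=1-\PP(A),\qquad C_k(\bu)=1-\PP(A^k).
\end{equation}

Let $\cG_k$ be the $\sigma$-algebra generated by $U$ and all the pairs $(\Gamma^{(j)},\eta_j)$ with $j\neq k$. The variables $X^i_k$ and $S^i_{k-1}$ are $\cG_k$-measurable, and so is $A^k$. Put
\[
r_k=\PP(A\mid\cG_k),\qquad q^i_k=\PP(A_i\mid\cG_k),\qquad q_k=\max_iq^i_k.
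\]

The next lemma adapts Kane's argument for unions of unate Boolean functions \cite{Kane}. In our setting the direction in which a shock pushes a component is not fixed, but depends on the other shocks.

\begin{lemma}\label{lem:kane}
Let $0<p<1$ and $\eps=\min\{p,1-p\}$, and suppose that $n\eps\geqslant\ell$. Then
\[
\sum_{k=1}^n\E\bigl[(1-p)\,r_k\one\{q_k\leqslant p\}+p\,(1-r_k)\one\{q_k>p\}\bigr]\leqslant2\sqrt{\ell n\eps}.
\]
\end{lemma}

\begin{proof}
Let $H^i_k(s,\cdot)$ be the distribution function of $\Gamma^{(k)}_i(s)$, and put
\[
t^i_k=(1-\eta_k)H^i_k(S^i_{k-1},S^i_k-)+\eta_kH^i_k(S^i_{k-1},S^i_k).
\]
This is the distributional transform \cite{Rusc} of $S^i_k$ given $\cG_k$. So it is uniform on $(0,1)$ and independent of $\cG_k$. It depends only on the pairs $(\Gamma^{(j)},\eta_j)$ with $j\leqslant k$. Therefore, for fixed $i$, the variables $t^i_1,\ldots,t^i_n$ are independent.

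We have $q^i_k=H^i_k(S^i_{k-1},X^i_k-)$, so $A_i\subseteq\{t^i_k\leqslant q^i_k\}$. Both events have conditional probability $q^i_k$, and hence
\begin{equation}\label{quantile}
A_i=\{t^i_k\leqslant q^i_k\}\quad\text{almost surely.}
\end{equation}

Partition $A$ into the sets $B_i=A_i\setminus\bigcup_{j<i}A_j$, and put
\[
D_k=\bigcup_i\bigl(B_i\cap\{t^i_k\leqslant p\}\bigr),\qquad L_k=\PP(D_k\mid\cG_k)-p\,r_k.
\]
If $q_k\leqslant p$, then $D_k=A$ by \eqref{quantile}, so $L_k=(1-p)r_k$. If $q_k>p$, let $j$ be the first index with $q^j_k>p$. By \eqref{quantile}, the set $D_k$ contains $B_i$ for every $i<j$, and so it contains $\bigcup_{i<j}A_i$. Since $\{t^j_k\leqslant p\}\subseteq A_j$, it also contains the part of $\{t^j_k\leqslant p\}$ outside this union. Thus $D_k\supseteq\{t^j_k\leqslant p\}$ and $L_k\geqslant p(1-r_k)$. It therefore suffices to bound $\sum_k\E L_k$.

Put $N_i=\sum_k(\one\{t^i_k\leqslant p\}-p)$. The partition $(B_i)$ does not depend on $k$, so
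\[
\sum_k\E L_k=\E\sum_i\one_{B_i}N_i\leqslant\E\max\{0,N_1,\ldots,N_d\}.
\]
Each $N_i$ is a sum of $n$ independent centered terms, bounded by $1$ and with variance at most $\eps$. Since $e^x\leqslant1+x+x^2$ for $|x|\leqslant1$, we get $\E e^{\theta N_i}\leqslant e^{\theta^2n\eps}$ for $0<\theta\leqslant1$. By Jensen's inequality,
\[
\E\max\{0,N_1,\ldots,N_d\}\leqslant\frac1\theta\log\bigl(1+de^{\theta^2n\eps}\bigr)\leqslant\frac\ell\theta+\theta n\eps.
\]
Take $\theta=\sqrt{\ell/(n\eps)}$.
\end{proof}

The lemma controls the situations in which the outcome is still in doubt given $\cG_k$. It may also happen that the $k$-th shock carries a threshold past a component with near certainty. The martingale property makes this rare.

\begin{lemma}\label{lem:drift}
Let $0<\eps\leqslant1/2$. For each $i$, both sums
\[
\sum_{k=1}^n\PP(X^i_k>S^i_{k-1},\ q^i_k\leqslant\eps),\qquad\sum_{k=1}^n\PP(X^i_k\leqslant S^i_{k-1},\ q^i_k>1-\eps)
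\]
are at most $\sqrt{n\eps/2}$.
\end{lemma}

\begin{proof}
We drop the index $i$. Given $\cG_k$, the increment $S_k-S_{k-1}$ has mean zero, and its variance $v_k$ is a function of $S_{k-1}$. Suppose that $x=X_k-S_{k-1}>0$ and $q^i_k\leqslant\eps$. Then the increment is at least $x$ with conditional probability at least $1-\eps$. Cantelli's inequality gives $1-\eps\leqslant v_k/(v_k+x^2)$, so $x\leqslant\sqrt{2\eps v_k}$.

Now $X_k$ is uniform and independent of $S_{k-1}$. So the $k$-th term of the first sum is at most $\E\sqrt{2\eps v_k}$. The same argument, applied to $S_{k-1}-S_k$, bounds the $k$-th term of the second sum. Finally, $\sum_k\E v_k=\operatorname{Var}S_n\leqslant1/4$, so $\sum_k\E\sqrt{v_k}\leqslant\sqrt n/2$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:speed}
For all shock transformations $T_1,\ldots,T_n$ of $\cC_d$, all $C\in\cC_d$, and all $\bu\in[0,1]^d$,
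\[
\frac1n\sum_{k=1}^n|C_0(\bu)-C_k(\bu)|\leqslant7\,(\log(d+1))^{1/4}\sqrt{\frac dn}.
\]
\end{theorem}

\begin{proof}
Put $\eps=\sqrt\ell/(2d)\leqslant1/2$. If $n\eps<\ell$, the right-hand side exceeds $1$, so we may assume that $n\eps\geqslant\ell$. Since $A^k\in\cG_k$, we have $\PP(A^k\setminus A)=\E[(1-r_k)\one_{A^k}]$ and $\PP(A\setminus A^k)=\E[r_k(1-\one_{A^k})]$. Hence
\begin{align*}
\PP(A^k\setminus A)&\leqslant\E[(1-r_k)\one\{q_k>\eps\}]+\sum_i\PP(X^i_k>S^i_{k-1},\ q^i_k\leqslant\eps),\\
\PP(A\setminus A^k)&\leqslant\E[r_k\one\{q_k\leqslant1-\eps\}]+\sum_i\PP(X^i_k\leqslant S^i_{k-1},\ q^i_k>1-\eps).
\end{align*}
We sum over $k$. For the first terms we use Lemma \ref{lem:kane}, with $p=\eps$ and $p=1-\eps$ respectively. For the others we use Lemma \ref{lem:drift}. By \eqref{events},
\[
\frac1n\sum_k|C_0(\bu)-C_k(\bu)|\leqslant4\sqrt{\frac{\ell}{n\eps}}+d\sqrt{\frac{2\eps}n}=(4\sqrt2+1)\,\ell^{1/4}\sqrt{\frac dn}.\qedhere
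\]
\end{proof}

\begin{corollary}\label{cor:speed}
For every shock transformation $T$ of $\cC_d$, every $C\in\cC_d$, and all $m,n\geqslant1$,
\[
\|T^nC-T^{n-1}C\|\leqslant7\ell^{1/4}\sqrt{\frac dn},\qquad\|T^{n+m}C-T^nC\|\leqslant7\ell^{1/4}\sqrt{\frac{dm}n}.
\]
\end{corollary}

\begin{proof}
If all the $T_k$ equal $T$, then every $C_k$ with $k\geqslant1$ equals $T^{n-1}C$. This gives the first bound. For the second, write $n=jm+r$ with $0\leqslant r<m$. Apply the first bound to the transformation $T^m$ and the copula $T^rC$ at step $j+1>n/m$.
\end{proof}

So, in a fixed dimension, no model can stay nearly still for a long time and then change abruptly. We now show that the dependence on both $n$ and $d$ is right, apart from the factor $\ell^{1/4}$.

\begin{proposition}\label{prop:lower}
For all $d\geqslant2$ and $n\geqslant1$ there are a shock transformation $T$, with a two-valued systemic shock, and a copula $C\in\cC_d$ such that
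\[
\|T^nC-T^{n-1}C\|\geqslant\frac1{68}\min\Bigl\{1,\sqrt{\frac dn}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Put $N=\max\{n,d\}$, $m=\lceil16\sqrt{N/d}\,\rceil$ and $w=1/m$. Let $Z$ equal $1$ with probability $1/d$ and $0$ otherwise. For every $i$ let
\[
\Gamma_i(u)=u+w\Bigl(Z-\frac1d\Bigr)\min\{1,4u,4(1-u)\}.
\]
Conditions \textbf{(S1)} and \textbf{(S2)} hold because $w\leqslant1/16$.

Let $I$ be uniform on $\{0,\ldots,m-1\}$, and let $V$ be independent of $I$ and uniform on $(0,1)$. Let $C$ be the distribution function of the vector with components $U_i=w(I+\langle V+i/d\rangle)$, where $\langle\cdot\rangle$ is the fractional part. Then $\max_iU_i$ is uniform on the union of the intervals $[jw-w/d,\,jw]$, $1\leqslant j\leqslant m$. So the function $\varphi(t)=t-C(t,\ldots,t)$ takes values in $[0,w(1-1/d)]$. It vanishes on $w\mathbb{Z}$ and attains its maximum on $w\mathbb{Z}-w/d$.

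Choose $u$ with $|u-1/2|\leqslant w/2$ and $u-(n-1)w/d\in w\mathbb{Z}$, and let $\bu=(u,\ldots,u)$. All the martingales $S^i_k(u)$ are then equal to one martingale $S_k$. Put $\widetilde S_k=u+w\sum_{j\leqslant k}(Z_j-1/d)$, where $Z_j$ is the $j$-th shock. By Kolmogorov's inequality, the event $\max_{k\leqslant n}|\widetilde S_k-u|\leqslant1/8$ fails with probability at most $64nw^2/d\leqslant1/4$. On this event $\widetilde S_k$ stays in $[1/4,3/4]$, so $S_k=\widetilde S_k$ for $k\leqslant n$. In particular $S_{n-1}\in w\mathbb{Z}$ and $S_n\in w\mathbb{Z}-w/d$. Since $\E S_n=\E S_{n-1}$,
\[
T^{n-1}C(\bu)-T^nC(\bu)=\E[\varphi(S_n)-\varphi(S_{n-1})]\geqslant w\Bigl(1-\frac1d\Bigr)\Bigl(\frac34-\frac14\Bigr)\geqslant\frac w4.
\]
It remains to note that $m\leqslant17\sqrt{N/d}$.
\end{proof}

\section{Iterating order preserving transformations: the general bivariate case}\label{sec:general}

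We now leave shock models. Write $\cC=\cC_2$, and let $T\colon\cC\to\cC$ be any map satisfying the following conditions.
\begin{description}
\item[(T1)] $T$ is affine, i.e.\ it preserves convex combinations.
\item[(T2)] $T$ preserves the concordance order: $C\leqslant D$ implies $TC\leqslant TD$.
\item[(T3)] The family $\{T^n:n\geqslant1\}$ is equicontinuous.
\end{description}
Every non-expansive map satisfies \textbf{(T3)}. Convergence can now fail, as the transposition $C(u,v)\mapsto C(v,u)$ shows. We will prove that it can fail only in a very limited way.

We first recall the limit group (cf.\ \cite{dLGl}). By the Arzel\`a--Ascoli theorem, the iterates of $T$ have compact closure in the uniform metric on maps $\cC\to\cC$. Composition is continuous and commutative on this closure. Let $G$ be the set of limit points of the sequence $(T^n)$. It is a compact semigroup of continuous maps satisfying \textbf{(T1)} and \textbf{(T2)}.

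Given $g,g'\in G$, choose $T^{m_j}\to g$ and $T^{n_j}\to g'$ with $n_j-m_j\to\infty$. Any limit point $x$ of $T^{n_j-m_j}$ lies in $G$ and solves $gx=g'$. Hence $G$ is a group, and we denote its identity by $R$. By compactness, the inverse of any $g\in G$ is a limit of positive powers of $g$. Moreover, $gW\leqslant g(g^{-1}W)=RW\leqslant R(gW)=gW$, and similarly for $M$. So
\begin{equation}\label{ends}
gW=RW,\qquad gM=RM\qquad\text{for all }g\in G.
\end{equation}

On the open square $\Omega=(0,1)^2$ we measure the position of a copula between the two bounds by the continuous function
\[
h_C=\frac{C-W}{M-W}\colon\Omega\to[0,1].
\]
For a finite Borel measure $\pi$ on $\Omega$ we write $\pi(C)=\int h_C\,d\pi$. Supports are taken in $\Omega$.

\begin{lemma}\label{lem:riesz}
Every continuous, affine, order preserving $\Lambda\colon\cC\to\mathbb{R}$ has the form $\Lambda(C)=\Lambda(W)+\pi(C)$ for a unique finite measure $\pi\geqslant0$ on $\Omega$.
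\end{lemma}

\begin{proof}
If $\varphi$ is smooth with compact support in $\Omega$, then $\Pi+t\varphi\in\cC$ for small $|t|$. The quotient $(\Lambda(\Pi+t\varphi)-\Lambda(\Pi))/t$ does not depend on $t$, and it is a positive linear functional of $\varphi$. So it equals $\int\varphi\,d\nu$ for a unique Radon measure $\nu\geqslant0$ on $\Omega$.

Given $C\in\cC$ and a small $\eps>0$, replace the mass of $\Pi$ in the square $[\eps,1-\eps]^2$ by a rescaled copy of $C$. Then average over translations of this square, using a fixed smooth density supported in the disc of radius $\eps/2$. We obtain a copula $C_\eps$ such that $C_\eps-\Pi$ is smooth with compact support in $\Omega$. Also $C_\eps\to C$ as $\eps\to0$, and $W_\eps\leqslant C_\eps$. Thus
\[
\Lambda(C_\eps)-\Lambda(W_\eps)=\int(C_\eps-W_\eps)\,d\nu,\qquad0\leqslant C_\eps-W_\eps\leqslant M-W.
\]
Fatou's lemma with $C=M$ shows that $M-W$ is $\nu$-integrable. Dominated convergence then gives $\Lambda(C)-\Lambda(W)=\int(C-W)\,d\nu$. Put $d\pi=(M-W)\,d\nu$. Uniqueness follows from that of $\nu$.
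\end{proof}

For $g\in G$ and $p\in\Omega$ we apply the lemma to the functional $C\mapsto h_{gC}(p)$. By \eqref{ends} we get measures $\kappa^g_p$ such that
\begin{equation}\label{kernel}
h_{gC}(p)=a(p)+\kappa^g_p(C),\qquad\kappa^g_p(\Omega)=m(p),
\end{equation}
where $a=h_{RW}$ and $m=h_{RM}-h_{RW}\leqslant1-a$. Testing with $\Pi+t\varphi$ shows that $\kappa^g_p$ depends measurably on $p$, so $\kappa^g$ is a kernel. The uniqueness in Lemma \ref{lem:riesz} gives $\kappa^{gg'}=\kappa^g\kappa^{g'}$.

Comparing total masses in this identity, we find $\int m\,d\kappa^g_p=m(p)=\kappa^g_p(\Omega)$. So every $\kappa^g_p$ is carried by the set $\Omega_1=\{m=1\}$. For $p\in\Omega_1$ we have $a(p)=0$, and $\kappa^g_p$ is a probability measure.

We call a probability measure $\pi$ on $\Omega$ \emph{pure} if
\begin{equation}\label{pure}
h_{RC}(p)=\pi(C)\qquad\text{for all }C\in\cC\text{ and all }p\in\supp\pi.
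\end{equation}
In this case $\supp\pi\subseteq\Omega_1$ and $\pi(RC)=\pi(C)$, so $\pi\kappa^R=\pi$. Two pure measures whose supports meet are equal, by Lemma \ref{lem:riesz}. Part \textbf{(a)} of the next lemma is a version of Blackwell's theorem on idempotent kernels \cite{Blac}.

\begin{lemma}\label{lem:pure}
{\rm\textbf{(a)}} If $C,D\in R(\cC)$ and $\pi(C)=\pi(D)$ for all pure $\pi$, then $C=D$.

{\rm\textbf{(b)}} If $\pi$ is pure and $g\in G$, then the measure $\pi g:=\pi\kappa^g$ is pure, and $(\pi g)(C)=\pi(gC)$. Thus $G$ acts on the set of pure measures.
\end{lemma}

\begin{proof}
\textbf{(a)} Write $\kappa=\kappa^R$, so that $\kappa\kappa=\kappa$. Let $f=h_{RC}$ for some $C\in\cC$. By \eqref{kernel}, $\kappa f=f$ on $\Omega_1$. Expanding the square, we get for every $p$
\[
\iint(f(q')-f(q))^2\,\kappa_q(dq')\,\kappa_p(dq)=(1-2+1)\int f^2\,d\kappa_p=0.
\]
So for $\kappa_p$-almost every $q$, the continuous function $h_{RC}$ equals $h_{RC}(q)=\kappa_q(C)$ on $\supp\kappa_q$. We use this for a countable dense set of copulas $C$ and pass to the limit. It follows that $\kappa_q$ is pure for $\kappa_p$-almost every $q$.

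If $C=RC$, then \eqref{kernel} gives
\[
h_C(p)=a(p)+\int h_C(q)\,\kappa_p(dq)=a(p)+\int\kappa_q(C)\,\kappa_p(dq).
\]
So $C$ is determined by the values of the pure measures on it.

\textbf{(b)} Since $\supp\pi\subseteq\Omega_1$, the measure $\pi'=\pi\kappa^g$ is a probability measure carried by $\Omega_1$, and $\pi'(C)=\pi(gC)$ by \eqref{kernel}. We have $\pi'\kappa^{g^{-1}}=\pi\kappa^R=\pi$. Hence, for $\pi'$-almost every $q$, the probability measure $\kappa^{g^{-1}}_q$ is carried by $\supp\pi$. On that set $h_{gC}=h_{RgC}$ has the constant value $\pi(gC)$. So for these $q$ and all $C$,
\[
h_{RC}(q)=h_{g^{-1}gC}(q)=\kappa^{g^{-1}}_q(gC)=\pi(gC)=\pi'(C).
\]
By continuity this holds on all of $\supp\pi'$.
\end{proof}

We come to the step that uses the geometry of bivariate copulas. The two diagonals divide $\Omega$ into four relatively closed triangles. The symmetries of the square act on $\cC$, and they are generated by the transposition and the flip $C^\sigma(u,v)=u-C(u,1-v)$. The transposition preserves the order. The flip reverses it, and $h_{C^\sigma}(u,v)=1-h_C(u,1-v)$. Therefore conjugating $T$ by a symmetry preserves \textbf{(T1)}--\textbf{(T3)}, and it carries pure measures to pure measures and orbits to orbits. This is the same device that relates the MM and RMM transformations in \cite{KBKMO}.

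\begin{lemma}\label{lem:triangle}
Let $\pi$ be pure, $g\in G$, and $\pi'=\pi g$. If $\supp\pi$ and $\supp\pi'$ meet the same triangle, then $\pi=\pi'$.
\end{lemma}

\begin{proof}
After applying a symmetry, we may assume that the triangle is the left one, $\{u\leqslant\min\{v,1-v\}\}$. Let $p\in\supp\pi$ and $q\in\supp\pi'$ lie in it. Exchanging $\pi$ and $\pi'$ if necessary, we may assume that $q_1\leqslant p_1$. The flip maps this triangle to itself, so we may also assume that $q_2\leqslant p_2$.

We first show that for every $C\in\cC$
\begin{equation}\label{faces}
\pi(C)=0\iff\pi'(C)=0.
\end{equation}
The copula $W$ vanishes at $p$ and $q$. If $\pi(C)=0$, then $RC(p)=0$ by \eqref{pure}. Copulas are nondecreasing, so $RC(q)=0$, and \eqref{pure} gives $\pi'(C)=\pi(gC)=0$. By induction $\pi(g^nC)=0$ for all $n\geqslant1$, and by continuity $\pi(g^{-1}C)=0$. Conversely, suppose that $\pi(gC)=0$. Applying what we have just proved to $gC$, we get $\pi(C)=\pi(RC)=0$. This proves \eqref{faces}.

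For $r\in\Omega$ with $r_1+r_2\leqslant1$, consider the compact subset
\[
\Delta_r=\{x:x_1\geqslant r_1,\ x_2\geqslant r_2,\ x_1+x_2\leqslant1\}
\]
of $\Omega$. Choose $r\in\Delta_p\cap(\supp\pi\cup\supp\pi')$ with $r_1+r_2$ as large as possible. Then $\Delta_r$ contains no other point of either support.

Suppose that $r$ belongs to only one of the supports. Then $\Delta_r$ has positive distance from the other one. For $0<\eps<\min\{r_1,r_2\}$ the function
\[
D(x)=\max\{W(x),\ \eps-(r_1-x_1)^+-(r_2-x_2)^+\}
\]
is a copula, namely the smallest one with value $\eps$ at $r$ \cite[Theorem 3.2.3]{Nels}. It exceeds $W$ at $r$. It can exceed $W$ only where $x_1>r_1-\eps$, $x_2>r_2-\eps$ and $x_1+x_2<1+\eps$, and for small $\eps$ this set misses the other support. So exactly one of $\pi(D)$ and $\pi'(D)$ is zero, contrary to \eqref{faces}.

Hence $r$ lies in both supports, and $\pi=\pi'$.
\end{proof}

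\begin{theorem}\label{thm:twelve}
Let $T$ be an affine, concordance preserving transformation of bivariate copulas whose iterates are equicontinuous. Then $T^{12n}C$ converges as $n\to\infty$, uniformly on $[0,1]^2$ and uniformly in $C$. The number $12$ cannot be replaced by a smaller positive integer, even if $T$ is required to be non-expansive.
\end{theorem}

\begin{proof}
The support of every pure measure meets one of the four triangles. By Lemma \ref{lem:triangle}, every orbit of $G$ in the set of pure measures has at most four elements. So $\pi g^{12}=\pi$ for every pure $\pi$ and every $g\in G$. This means that $\pi(g^{12}C)=\pi(RC)$ for all $C$. Both $g^{12}C$ and $RC$ lie in $R(\cC)$, so $g^{12}=R$ by Lemma \ref{lem:pure}\textbf{(a)}. Every limit point of $(T^{12n})$ has the form $g^{12}$ with $g\in G$. By compactness, $T^{12n}\to R$.

For the last claim, consider the squares of side $1/4$ with centers
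\[
p_1=(\tfrac18,\tfrac38),\quad p_2=(\tfrac38,\tfrac78),\quad p_3=(\tfrac58,\tfrac18),\quad p_4=(\tfrac78,\tfrac58).
\]
For $\lambda\in[0,1]^4$, let $P_\lambda$ be the copula that puts mass $1/4$ on the $j$-th square, as a rescaled copy of $\lambda_jM+(1-\lambda_j)W$. The values of $W$ at the four centers are $0,\frac14,0,\frac12$. At each center $M=W+\frac18$ and $P_\lambda(p_j)=W(p_j)+\lambda_j/8$. Hence $h_{P_\lambda}(p_j)=\lambda_j$.

The difference $P_\lambda-P_{\lambda'}$ vanishes outside the squares. On the $j$-th square it is $\lambda_j-\lambda'_j$ times a fixed function with values in $[0,\frac18]$. Given a permutation $\gamma$ of $\{1,2,3,4\}$, put
\[
T_\gamma C=P_\lambda,\qquad\text{where }\lambda_j=h_C(p_{\gamma(j)}).
\]
This map is affine, order preserving and non-expansive, and $T_\gamma P_\lambda=P_{\lambda\circ\gamma}$. So $T_\gamma^{kn}$ converges only if the order of $\gamma$ divides $k$. The orders $3$ and $4$ both occur.
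\end{proof}

We conclude by showing that no bound on the period remains if one of the three assumptions is removed.

\begin{example}
{\rm\textbf{(a)}} Without {\rm\textbf{(T1)}} every period $k$ occurs. Choose smooth functions $\beta_1,\ldots,\beta_k\colon\Omega\to[0,1]$ with disjoint compact supports, and points $p_j$ with $\beta_j(p_j)=1$. For small $\eps>0$ put
\[
TC=\Pi+\sum_{j=1}^k\min\bigl\{\eps,\ (C(p_{j+1})-\Pi(p_{j+1}))^+\bigr\}\,\beta_j,
\]
with indices modulo $k$. This map is order preserving and non-expansive, and the orbit of $\Pi+\eps\beta_1$ has period $k$.

{\rm\textbf{(b)}} Without {\rm\textbf{(T2)}} no power of $T$ need have convergent iterates. For $(U,V)\sim C$ and irrational $\theta$, let $TC$ be the copula of $(U,\,V+\theta\bmod1)$. This map is affine, and all its iterates are $2$-Lipschitz. The sequence $T^{kn}M$ diverges for every $k\geqslant1$.

{\rm\textbf{(c)}} The same happens if {\rm\textbf{(T3)}} is weakened to continuity of $T$. The function $\varphi_C(u)=C(u,\frac12)-\frac u2$ is $\frac12$-Lipschitz and vanishes at $0$. Therefore
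\[
TC(u,v)=uv+4\min\{v,1-v\}\,\varphi_C\bigl(\tfrac12\min\{u,1-u\}\bigr)
\]
is a copula. The map $T$ is continuous, affine and order preserving, and $\varphi_{TC}(u)=2\varphi_C(u/2)$ for $u\leqslant\frac12$. Let $\varphi(u)=\frac u4\sin(\log_2u)$ on $(0,\frac12]$, extended by $\varphi(0)=0$ and $\varphi(1-u)=\varphi(u)$. Then $|\varphi'|\leqslant\frac12$, so $C(u,v)=uv+2\min\{v,1-v\}\varphi(u)$ is a copula. For $0<u\leqslant\frac12$ we have $\varphi_{T^nC}(u)=\frac u4\sin(\log_2u-n)$. So $T^{kn}C$ diverges for every $k\geqslant1$.
\end{example}

\textbf{Remark.} We have not decided whether the factor $(\log(d+1))^{1/4}$ in Theorem \ref{thm:speed} is needed, whether a single map in Theorem \ref{thm:twelve} can have period exactly $6$ or $12$, or whether that theorem has an analogue for $d\geqslant3$. For shock transformations the period is $1$ in every dimension, by Theorem \ref{thm:limit}.

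\end{document}
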